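\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}

\begin{document}

\title{A Short Proof of Stable Recovery via $l_p$-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wen, Li and Zhu that $l_p$-minimization stably recovers $k$-sparse signals, for an explicit range of $p$, when the restricted isometry constant $\delta_{2k}$ lies in $[\frac{\sqrt2}{2},1)$. A concavity argument in two coordinates extends the lower restricted isometry inequality to vectors with a ``fractional support'' of size $2k$. One application of this inequality to the error vector gives both the $l_p$ and the $l_2$ error bound. The error is not decomposed into blocks or into a convex combination of sparse vectors. The constants are at most the original ones, and the single range $0<p\le 2(1-\delta_{2k})$ contains the original three-piece range. The upper isometry inequality is needed only for $2$-sparse vectors.
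\end{abstract}

\section{Introduction}

Compressed sensing seeks to reconstruct a signal $\x\in\R^n$ from measurements
\begin{equation}\label{e:model}
\y=\A\x+\e,\qquad \|\e\|_2\le\epsilon,
\end{equation}
where the matrix $\A\in\R^{m\times n}$ and the noise level $\epsilon\ge0$ are known. A vector is $k$-sparse if it has at most $k$ nonzero entries. For sparse or nearly sparse $\x$, a standard estimate is a solution $\x^\star$ of
\begin{equation}\label{e:lp}
\min_{\z\in\R^n}\|\z\|_p\quad\text{subject to}\quad\|\y-\A\z\|_2\le\epsilon,
\end{equation}
with $0<p\le1$. Its accuracy is usually analyzed through the restricted isometry property (RIP) \cite{CanT05}. The constant $\delta_k$ is the least $\delta\ge0$ for which every $k$-sparse $\z$ satisfies
\begin{equation}\label{e:RIP}
(1-\delta)\|\z\|_2^2\le\|\A\z\|_2^2\le(1+\delta)\|\z\|_2^2 .
\end{equation}

For $p=1$, the condition $\delta_{2k}<\frac{\sqrt2}{2}$ guarantees recovery \cite{CaiZ14}, and this constant cannot be raised \cite{DavG09}. Smaller exponents tolerate larger constants. Sun \cite{Sun12} proved stable recovery for $p$ up to about $0.6797(1-\delta_{2k})$, and Wu and Chen \cite{WuC13} proved noiseless recovery for $p<\min\{1,1.0873(1-\delta_{2k})\}$. The main theorem of Wen, Li and Zhu \cite[Theorem 1]{WLZ} gives an explicit error bound under a condition $C(p)<1$, recalled in Section \ref{s:main}. From it they deduce stable recovery for $0<p\le\bar p$, where
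\begin{equation}\label{e:pbar}
\bar p=
\begin{cases}
\frac{50}{31}(1-\delta_{2k}), & \delta_{2k}\in[\frac{\sqrt2}{2},0.7183),\\
p^\star\approx0.45418, & \delta_{2k}\in[0.7183,0.7729),\\
2(1-\delta_{2k}), & \delta_{2k}\in[0.7729,1).
\end{cases}
\end{equation}
Their proof cuts the error into blocks of length $k$ and controls the cross terms by restricted orthogonality. It then sums the blocks in pairs with a shifting inequality quoted from Foucart \cite{Fou10}, and optimizes over the mass of the first block.

A second method writes the tail of the error as a convex combination of sparse vectors \cite{CaiZ14,XuX13} and inserts these into a quadratic identity with suitably chosen coefficients. Song and Xia \cite{SonX14} applied it to $p<1$. Zhang and Li \cite{ZhaL19} proved an $l_p$ version of the decomposition and obtained the sharp condition $\delta_{2k}<\eta/(2-p-\eta)$, where $\eta>0$ solves $\frac p2\eta^{2/p}+\eta=1-\frac p2$. This condition is less restrictive than those of \cite{WLZ} and of the present paper, and the method remains in use \cite{LCGY26}.

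Does the theorem of \cite{WLZ}, with its constants, need either decomposition? We show that it does not. It follows from one inequality: for weights $0<t_i\le1$ with $\sum_it_i\le2k$, and for every vector $\h$,
\begin{equation}\label{e:intro}
\|\A\h\|_2^2\ \ge\ \sum_i\Big(1+\delta_{2k}-\frac{2\delta_{2k}}{t_i}\Big)h_i^2 .
\end{equation}
A coordinate of weight $1$ has the usual coefficient $1-\delta_{2k}$, so the weights act as a fractional support. We give weight $1$ to the $k$ largest entries of the error and weights proportional to $|h_i|^p$ to the others. The sum can then be estimated term by term.

The proof of \eqref{e:intro} takes a few lines and uses the pipage rounding step of Ageev and Sviridenko \cite{AgeS04}. The idea of extending a lower bound from sparse vectors to all vectors is due to Oliveira \cite[Lemma 5.1]{Oli13}; see also Lecu\'e and Mendelson \cite[Lemma 2.7]{LecM17}. They use Maurey's empirical method and obtain a correction term in $\|\h\|_1^2$. The relation to \cite{ZhaL19} is described in Remark \ref{r:ZL}.

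Section \ref{s:main} states the results, Section \ref{s:proofs} proves them, and Section \ref{s:con} concludes. Two scalar computations are given in the appendices. No result from the cited papers is used in the proofs.

\section{Main Results}\label{s:main}

\subsection{Preliminaries}

Throughout, $2\le2k\le n$, $\delta=\delta_{2k}\in(0,1)$ and $p\in(0,1)$. The signal $\x\in\R^n$ is arbitrary, \eqref{e:model} holds, and $\x^\star$ is any solution of \eqref{e:lp}. We write $\x_T$ for the vector that agrees with $\x$ on $T$ and vanishes elsewhere. Fix any set $T_0$ of $k$ indices, and put
\[
q=\frac2p-2,\qquad \sigma=\|\x_{T_0^c}\|_p^p,\qquad \tau=\Big(\frac{2\epsilon}{\sqrt{1-\delta}}\Big)^p .
\]
For $r>0$ and $0<\mu\le\nu$, differentiation gives
\begin{equation}\label{e:max}
\max_{0\le t\le1}t^r(\mu-\nu t)=\mu\Big(\frac\mu\nu\Big)^r\gamma(r),
\qquad\text{where}\quad \gamma(r)=\frac{r^r}{(r+1)^{r+1}} .
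\end{equation}

All error bounds, here and in \cite{WLZ}, have the form
\begin{align}
\|\x-\x^\star\|_p^p&\le\frac{2(1+a)}{1-a}\,\sigma+\frac{2\lambda}{1-a}\,k^{1-\frac p2}\tau,\label{e:pnorm}\\
\|\x-\x^\star\|_2^p&\le\frac{2b}{1-a}\,k^{\frac p2-1}\sigma+\Big(1+\frac{\lambda b}{1-a}\Big)\tau,\label{e:2norm}
\end{align}
with $0<a<1$ and $b,\lambda>0$. The right-hand sides are nondecreasing in $a$, $b$ and $\lambda$. If $\epsilon=0$ and $\x$ is $k$-sparse, we may let $T_0$ contain its support, and either bound gives $\x^\star=\x$.

\subsection{General Case}

Let
\begin{equation}\label{e:cd}
d=\Big(\frac{2\delta\,\gamma(q)}{1-\delta}\Big)^{p/2},\qquad
c=\Big(\frac{2\delta}{1+\delta}\Big)^{1-p}d .
\end{equation}
By \eqref{e:max}, these are the numbers for which
\begin{equation}\label{e:cdmax}
\max_{0\le t\le1}t^q\big(2\delta-(1+\delta)t\big)=(1-\delta)c^{2/p},\qquad
\max_{0\le t\le1}2\delta\,t^q(1-t)=(1-\delta)d^{2/p}.
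\end{equation}

\begin{theorem}\label{t:main}
If $c<1$, then \eqref{e:pnorm} and \eqref{e:2norm} hold with $(a,b,\lambda)=(c,d,1)$.
\end{theorem}

An explicit range of exponents follows at once.

\begin{corollary}\label{c:range}
If $\delta\in[\frac23,1)$ and $0<p\le2(1-\delta)$, then $c<1$. Hence recovery is stable, and it is exact when $\epsilon=0$ and $\x$ is $k$-sparse.
\end{corollary}

{\em Proof.} We have $q+1\ge\delta/(1-\delta)\ge2$. Bernoulli's inequality gives $(1+1/q)^q\ge2$, so $\gamma(q)\le\frac1{2(q+1)}\le\frac{1-\delta}{2\delta}$. Thus $c<d\le1$. \ $\Box$

\medskip
This range contains $(0,\bar p]$ in all three cases of \eqref{e:pbar}, because $\frac{50}{31}<2$ and $p^\star<0.4542=2(1-0.7729)$.

To obtain the statements of \cite{WLZ} exactly as they appear there, we only have to compare constants. Put
\[
g=\gamma(q+1)=\frac p2\Big(1-\frac p2\Big)^{\frac2p-1},\qquad G=\max\{2g,\,2^{-q}\},
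\]
\begin{equation}\label{e:CD}
C(p)=\Big(\frac{(2-\delta)^{-q-1}g+\delta G}{1-\delta}\Big)^{p/2},\qquad
D(p)=\Big(\frac{(2-\delta)g+\delta G}{1-\delta}\Big)^{p/2}.
\end{equation}
In \cite{WLZ} these are written in two cases, with $2g$ in place of $G$ for $p\le p^\star$ and $2^{-q}$ for $p>p^\star$. The definitions agree: the ratio $2g/2^{-q}=\frac p2(2-p)^{2/p-1}$ has logarithmic derivative $-2p^{-2}\ln(2-p)<0$, and $p^\star$ is by definition the point where it equals $1$. The following comparison is proved in Appendix \ref{s:compare}.

\begin{lemma}\label{l:compare}
If $\delta\in[\frac23,1)$ and $C(p)<1$, then $c\le C(p)$ and $d\le D(p)$.
\end{lemma}

Together with Theorem \ref{t:main}, it gives the main theorem of \cite{WLZ} and its $l_2$ companion.

\begin{theorem}[{\cite[Theorems 1 and 2]{WLZ}}]\label{t:WLZ}
If $\delta\in[\frac{\sqrt2}{2},1)$ and $C(p)<1$, then
\begin{align*}
\|\x-\x^\star\|_p^p&\le\frac{2(1+C(p))}{1-C(p)}\|\x_{T_0^c}\|_p^p
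+\frac{2^{\frac{3p}2+1}}{(1-\delta)^{\frac p2}(1-C(p))}\,k^{1-\frac p2}\epsilon^p,\\
\|\x-\x^\star\|_2^p&\le\frac{2D(p)}{1-C(p)}\,k^{\frac p2-1}\|\x_{T_0^c}\|_p^p
+\frac1{(1-\delta)^{\frac p2}}\Big(2^p+\frac{2^{\frac{3p}2}D(p)}{1-C(p)}\Big)\epsilon^p .
\end{align*}
\end{theorem}

\begin{remark}
The proofs use the lower inequality in \eqref{e:RIP} for $2k$-sparse vectors, but the upper one only for $2$-sparse vectors. Theorems \ref{t:main} and \ref{t:WLZ} therefore hold for any $\delta$ in the stated ranges with these two properties. If the columns of $\A$ have unit length, the first property implies the second. Indeed, if $\z'$ is obtained from a $2$-sparse $\z$ by changing the sign of one nonzero entry, then $\|\A\z\|_2^2+\|\A\z'\|_2^2=2\|\z\|_2^2$.
\end{remark}

\subsection{Special Case: $n\le4k$}

Wen, Li and Zhu also give a refinement for $n\le4k$. It plays no part in the general case, and its original proof, which follows Mo and Li \cite{MoL11}, is already short. For completeness we include that argument in the present notation, and claim no novelty for it. Let
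\[
\bar D(p)=\Big(\frac{2g}{1-\delta}\Big)^{p/2},\qquad \bar C(p)=\frac{1+\delta}{2}\,\bar D(p).
\]

\begin{theorem}[{\cite[Theorems 3 and 4]{WLZ}}]\label{t:special}
If $n\le4k$ and $\bar C(p)<1$, then \eqref{e:pnorm} and \eqref{e:2norm} hold with $(a,b,\lambda)=(\bar C(p),\bar D(p),2)$.
\end{theorem}

The corresponding range of exponents is checked in Appendix \ref{s:range}.

\begin{lemma}[{\cite[Lemma 2]{WLZ}}]\label{l:range}
If $p\in(0,1)$ and $p\le\frac{3+2\sqrt2}{2}(1-\delta)$, then $\bar C(p)<1$.
\end{lemma}

\section{Proofs}\label{s:proofs}

We begin with inequality \eqref{e:intro}. Let $P=\{\bs\in[0,1]^n:\sum_is_i\le2k\}$.

\begin{lemma}\label{l:key}
Let $\bt\in P$, and let $\h\in\R^n$ satisfy $h_i=0$ whenever $t_i=0$. Then
\[
\|\A\h\|_2^2\ \ge\sum_{i:\,t_i>0}\Big(1+\delta-\frac{2\delta}{t_i}\Big)h_i^2 .
\]
\end{lemma}

{\em Proof.} Write $\h=\bt\circ\bv$, where $\circ$ is the entrywise product, and set
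\[
F(\bs)=\|\A(\bs\circ\bv)\|_2^2-(1+\delta)\|\bs\circ\bv\|_2^2+2\delta\sum_is_iv_i^2 .
\]
We must show that $F(\bt)\ge0$. The two halves of \eqref{e:RIP} give two facts.
\begin{enumerate}
\item $F\ge0$ at every $0$--$1$ point $\bs$ of $P$. There $\z=\bs\circ\bv$ is $2k$-sparse, and $F(\bs)=\|\A\z\|_2^2-(1-\delta)\|\z\|_2^2$.
\item $F$ is concave on every line whose direction $\bu$ is $2$-sparse. On such a line it is a quadratic with leading coefficient $\|\A(\bu\circ\bv)\|_2^2-(1+\delta)\|\bu\circ\bv\|_2^2\le0$.
\end{enumerate}
Start at $\bs=\bt$, and call a coordinate fractional if it lies in $(0,1)$. If there are at least two fractional coordinates, let two of them vary in $[0,1]$ with their sum fixed. If there is exactly one, let it vary over $[0,1]$; the others then sum to an integer at most $2k-1$. In both cases we obtain a segment in $P$ through $\bs$ whose endpoints have fewer fractional coordinates. By 2), we can move to one endpoint without increasing $F$. After at most $n$ moves we reach a $0$--$1$ point, and 1) gives $F(\bt)\ge0$. \ $\Box$

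\subsection{Proof of Theorem \ref{t:main} and Theorem \ref{t:WLZ}}\label{s:general}

{\em Proof of Theorem \ref{t:main}.} Let $\h=\x-\x^\star$, which we may assume is nonzero. Both $\x$ and $\x^\star$ are feasible in \eqref{e:lp}, so $\|\A\h\|_2\le2\epsilon$. Minimality and the triangle inequality for $\|\cdot\|_p^p$ give the usual estimate
\[
\|\x_{T_0}\|_p^p+\sigma\ge\|\x-\h\|_p^p\ge\|\x_{T_0}\|_p^p-\|\h_{T_0}\|_p^p+\|\h_{T_0^c}\|_p^p-\sigma .
\]
Let $S$ index $k$ entries of $\h$ of largest magnitude. Then
\begin{equation}\label{e:cone}
\|\h_{S^c}\|_p^p\le\|\h_{T_0^c}\|_p^p\le\|\h_{T_0}\|_p^p+2\sigma\le\|\h_S\|_p^p+2\sigma=:L .
\end{equation}

Put $\alpha=(L/k)^{1/p}>0$, and choose the weights
\[
t_i=1\quad(i\in S),\qquad t_i=|h_i/\alpha|^p\quad(i\notin S).
\]
For $i\notin S$ we have $k|h_i|^p\le\|\h_S\|_p^p\le L$, so $t_i\le1$. By \eqref{e:cone}, $\sum_{i\notin S}t_i\le k$. Hence $\bt\in P$. Since $h_i^2=\alpha^2t_i^{q+2}$ for $i\notin S$, Lemma \ref{l:key} gives
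\[
(1-\delta)\|\h_S\|_2^2\le4\epsilon^2+\alpha^2\sum_{i\notin S}t_i\cdot t_i^q\big(2\delta-(1+\delta)t_i\big).
\]
Adding $(1-\delta)\|\h_{S^c}\|_2^2$ to both sides gives
\[
(1-\delta)\|\h\|_2^2\le4\epsilon^2+\alpha^2\sum_{i\notin S}t_i\cdot2\delta\,t_i^q(1-t_i).
\]
By \eqref{e:cdmax}, the two sums are at most $k(1-\delta)c^{2/p}$ and $k(1-\delta)d^{2/p}$, respectively. Divide by $1-\delta$ and apply the subadditive function $u\mapsto u^{p/2}$. As $(k\alpha^2)^{p/2}=k^{\frac p2-1}L$, we obtain
\begin{equation}\label{e:two}
\|\h_S\|_2^p\le\lambda\tau+a\,k^{\frac p2-1}L,\qquad
\|\h\|_2^p\le\tau+b\,k^{\frac p2-1}L,
\end{equation}
with $(a,b,\lambda)=(c,d,1)$.

By H\"older's inequality and the first bound in \eqref{e:two},
\[
L-2\sigma=\|\h_S\|_p^p\le k^{1-\frac p2}\|\h_S\|_2^p\le\lambda k^{1-\frac p2}\tau+aL,
\qquad\text{so}\qquad
L\le\frac{2\sigma+\lambda k^{1-\frac p2}\tau}{1-a}.
\]
By \eqref{e:cone}, $\|\h\|_p^p\le2L-2\sigma$, which gives \eqref{e:pnorm}. The second bound in \eqref{e:two} gives \eqref{e:2norm}. \ $\Box$

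\medskip
{\em Proof of Theorem \ref{t:WLZ}.} The assertions are \eqref{e:pnorm} and \eqref{e:2norm} with $(a,b,\lambda)=(C(p),D(p),2^{p/2})$. By Lemma \ref{l:compare}, $c\le C(p)<1$ and $d\le D(p)$. So they follow from Theorem \ref{t:main} and the monotonicity of the bounds in $a$, $b$ and $\lambda$. \ $\Box$

\begin{remark}\label{r:ZL}
Lemma \ref{l:key} and the sparse decompositions of \cite{CaiZ14,XuX13,ZhaL19} reflect the same fact, that polytopes such as $P$ have $0$--$1$ vertices. For our weights, the sum of $h_i^2/t_i$ outside $S$ is $\alpha^p\|\h_{S^c}\|_{2-p}^{2-p}$, an expression that also appears in the decomposition lemma of Zhang and Li. The saving comes from the concavity of $F$. It reduces the inequality to a single vertex, where it is the lower RIP bound itself. Thus no family of sparse vectors is constructed, and no identity is needed to recombine them. The noise also enters only through $\|\A\h\|_2^2$, with no cross term, which removes the factor $2^{p/2}$ of \cite{WLZ}.
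\end{remark}

\subsection{Proof of Theorem \ref{t:special}}

Keep the notation of Section \ref{s:general}. Relabel the coordinates so that $|h_1|\ge\dots\ge|h_n|$ and $S=\{1,\dots,k\}$. Put $T=\{1,\dots,2k\}$, $t=t_{2k}$ and $\beta=\sqrt k\,\alpha$. The weights outside $T$ are at most $t$ and sum to at most $k(1-t)$. Therefore
\[
\|\h_{T\setminus S}\|_2^2\ge t^{q+2}\beta^2,\qquad
\|\h_{T^c}\|_2^2\le t^{q+1}(1-t)\beta^2\le g\beta^2 .
\]
Since $n\le4k$, both $\h_T$ and $\h_{T^c}$ are $2k$-sparse, so
$\sqrt{1-\delta}\,\|\h_T\|_2\le2\epsilon+\sqrt{1+\delta}\,\|\h_{T^c}\|_2$.
Square this, and either add $(1-\delta)\|\h_{T^c}\|_2^2$ or subtract $(1-\delta)\|\h_{T\setminus S}\|_2^2$. Using \eqref{e:max} in the last step, we get
\begin{align*}
(1-\delta)\|\h\|_2^2&\le\big(2\epsilon+\sqrt{2g}\,\beta\big)^2,\\
(1-\delta)\|\h_S\|_2^2&\le4\epsilon^2+4\epsilon\sqrt{2g}\,\beta+t^{q+1}(1+\delta-2t)\beta^2
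\le\Big(2^{1+\frac1p}\epsilon+\big(\tfrac{1+\delta}2\big)^{\frac1p}\sqrt{2g}\,\beta\Big)^2 .
\end{align*}
By subadditivity of $u\mapsto u^p$, this gives \eqref{e:two} with $(a,b,\lambda)=(\bar C(p),\bar D(p),2)$. The last paragraph of the proof of Theorem \ref{t:main} now applies. \ $\Box$

\section{Summary and future work}\label{s:con}

The main theorem of \cite{WLZ} and its $l_2$ companion follow from one application of a weighted lower isometry inequality. The resulting constants are no larger than the original ones, and recovery holds for all $p\le2(1-\delta_{2k})$ when $\delta_{2k}\ge\frac23$.

The condition $c<1$ does not reach the sharp threshold of \cite{ZhaL19}. It would be useful to know whether the noise factor $\lambda=1$ in \eqref{e:pnorm} can be kept all the way to that threshold.

\appendices

\section{Proof of Lemma \ref{l:compare}}\label{s:compare}

From $C(p)<1$ we get $\delta2^{-q}<1-\delta$. Hence $2^q>2$, that is, $q>1$. We first show that
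\[
\phi(t):=t^q(1-t)(2-t)\le G\qquad(0\le t\le1).
\]
Note that $4t(1-t)\le1$ and $t(2-t)\le1$. If $1<q\le2$, then
\[
\phi(t)=2^{-q}\cdot4t(1-t)\cdot[t(2-t)]^{q-1}\,(1-t/2)^{2-q}\le2^{-q}.
\]
If $q\ge2$, put $s=1/(2-t)\in[\frac12,1]$. Then
\[
\phi(t)=[t(2-t)]^{q-2}\cdot t^2(2-t)^5\cdot s^{q+1}(1-s)\le2g,
\]
because $t^2(2-t)^5$ is largest at $t=\frac47$, where it equals $1600000/823543<2$.

Since $2-\delta\ge\delta$, the function $R(t)=t^q(1-t)\big(2\delta-(2-\delta)t\big)$ satisfies $R\le\delta\phi\le\delta G$ on $[0,1]$. By \eqref{e:max},
\begin{align*}
t^q\big(2\delta-(1+\delta)t\big)&=t^{q+1}\big(1-(2-\delta)t\big)+R(t)\le(2-\delta)^{-q-1}g+\delta G,\\
2\delta\,t^q(1-t)&=(2-\delta)\,t^{q+1}(1-t)+R(t)\le(2-\delta)g+\delta G .
\end{align*}
In view of \eqref{e:cdmax} and \eqref{e:CD}, these say that $c\le C(p)$ and $d\le D(p)$. \ $\Box$

\section{Proof of Lemma \ref{l:range}}\label{s:range}

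Let $\omega=3-2\sqrt2$. The hypothesis reads $1-\delta\ge2\omega p$, so
\[
\bar C(p)^{2/p}\le\frac{\psi(p)}{2\omega},\qquad\text{where}\quad
\psi(p)=\Big(1-\frac p2\Big)^{\frac2p-1}(1-\omega p)^{\frac2p}.
\]
Expanding the logarithms gives, for $0<p\le1$,
\[
\ln\psi(p)=-1-2\omega+\sum_{j\ge1}\frac{1-j(2\omega)^{j+1}}{j(j+1)}\Big(\frac p2\Big)^j .
\]
Every coefficient in the sum is positive, as $2\omega<\frac12$. Hence $\psi(p)<\psi(1)=\frac12(1-\omega)^2=2\omega$ for $p<1$. \ $\Box$

\begin{thebibliography}{99}

\bibitem{CanT05}
E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp. 4203--4215, 2005.

\bibitem{CaiZ14}
T.~T. Cai and A.~Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, pp. 122--132, 2014.

\bibitem{DavG09}
M.~E. Davies and R.~Gribonval, ``Restricted isometry constants where $l^p$ sparse recovery can fail for $0<p\le1$,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~5, pp. 2203--2214, 2009.

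\bibitem{Sun12}
Q.~Sun, ``Recovery of sparsest signals via $\ell^q$-minimization,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~32, no.~3, pp. 329--341, 2012.

\bibitem{WuC13}
R.~Wu and D.-R. Chen, ``The improved bounds of restricted isometry constant for recovery via $\ell_p$-minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, pp. 6142--6147, 2013.

\bibitem{WLZ}
J.~Wen, D.~Li, and F.~Zhu, ``Stable recovery of sparse signals via $l_p$-minimization,'' arXiv:1406.4328, 2014.

\bibitem{Fou10}
S.~Foucart, ``Sparse recovery algorithms: sufficient conditions in terms of restricted isometry constants,'' in \emph{Approximation Theory XIII: San Antonio 2010}, Springer Proceedings in Mathematics, vol.~13, pp. 65--77.

\bibitem{XuX13}
G.~Xu and Z.~Xu, ``On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals,'' arXiv:1305.6021, 2013.

\bibitem{SonX14}
C.-B. Song and S.-T. Xia, ``Sparse signal recovery by $\ell_q$ minimization under restricted isometry property,'' arXiv:1310.2410, 2013.

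\bibitem{ZhaL19}
R.~Zhang and S.~Li, ``Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~47, no.~3, pp. 566--584, 2019.

\bibitem{LCGY26}
Z.~Li, W.~Chen, H.~Ge, and D.~Yang, ``A novel two-parameter penalty: relaxation degree analysis and sparse signal recovery,'' arXiv:2603.09722, 2026.

\bibitem{AgeS04}
A.~A. Ageev and M.~I. Sviridenko, ``Pipage rounding: a new method of constructing algorithms with proven performance guarantee,'' \emph{J. Comb. Optim.}, vol.~8, no.~3, pp. 307--328, 2004.

\bibitem{Oli13}
R.~I. Oliveira, ``The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties,'' arXiv:1312.2903, 2013.

\bibitem{LecM17}
G.~Lecu\'e and S.~Mendelson, ``Sparse recovery under weak moment assumptions,'' arXiv:1401.2188, 2014.

\bibitem{MoL11}
Q.~Mo and S.~Li, ``New bounds on the restricted isometry constant $\delta_{2k}$,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~31, pp. 460--468, 2011.

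\end{thebibliography}

\end{document}
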